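\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\GG}{\mathbb G}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\su}{\mathsf u}
\newcommand{\sv}{\mathsf v}
\newcommand{\sw}{\mathsf w}
\newcommand{\sx}{\mathsf x}
\newcommand{\sr}{\mathsf r}
\newcommand{\sz}{\mathsf z}
\newcommand{\sg}{\mathsf s}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cU}{\mathcal U}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Leb}{Leb}

\title{The price of robustness in sparse linear models:\\ an $n^{3/2}$ law for the solution path}
\author{Claude}
\date{Autonomous unpublished manuscript}

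\begin{document}
\maketitle

\begin{abstract}
Penalized least absolute deviation and quantile regression are the standard robust substitutes for the Lasso. As with the Lasso, their solution paths are computed exactly, one knot at a time, and the number of knots is commonly taken to be linear in the size of the problem. We show that it is not. For Gaussian designs with $n/p\to\delta\in(0,\infty)$, the number of knots in any compact interval of positive penalty levels, divided by $n^{3/2}$, converges in probability to a positive constant. The constant is explicit in terms of the state evolution of robust approximate message passing, and no moments of the errors are needed. This gives the exact asymptotic number of pivots of the parametric simplex method on these linear programs. We also prove that the rescaled spacings between knots follow a universal law, the product of a Rayleigh and an exponential variable. Under finite variances the Lasso path has only $O(n)$ knots. Hence the robust path is longer by a factor of order at least $\sqrt n$, and along it an average variable enters and leaves the model on the order of $\sqrt n$ times.
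\end{abstract}

\section{Introduction}

Data with many variables often contain gross errors as well. Since Huber (1973) and Koenker and Bassett (1978), the usual remedy for such errors has been a loss function with a bounded derivative. Combined with an $l_1$ penalty, such a loss gives estimators that are both sparse and robust (Belloni and Chernozhukov, 2011). We consider the linear model
\[
Y=Ax_0+W,
\]
with design $A\in\RR^{n\times p}$, signal $x_0\in\RR^p$ and errors $W\in\RR^n$, and the estimator
\begin{equation}\label{eq:est}
\hat x(\lambda)=\operatorname*{arg\,min}_{x\in\RR^p}\ \sum_{i=1}^n\rho\bigl(Y_i-(Ax)_i\bigr)+\lambda\|x\|_1 .
\end{equation}
The squared loss gives penalized least squares (P-LS, the Lasso). The absolute loss gives penalized least absolute deviations (P-LAD).

Bradic (2015) asked what is gained and what is lost by replacing the squared loss with a non-differentiable one when $p$ is of the order of $n$. Building on Bayati and Montanari (2012), El Karoui et al.\ (2013) and Donoho and Montanari (2016), that paper introduced robust approximate message passing (RAMP) and used its state evolution to compare the mean squared errors of P-LS and P-LAD. At a fixed $\lambda$ these errors are now well understood (Thrampoulidis, Abbasi and Hassibi, 2018; Bellec and Koriyama, 2023).

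In practice $\lambda$ is not known, and one computes the whole path $\lambda\mapsto\hat x(\lambda)$. For P-LS this is done by the homotopy method (Efron et al., 2004). For P-LAD and quantile regression it is done by the parametric simplex method (Gass and Saaty, 1955; Li and Zhu, 2008; Pang et al., 2017). Both methods move from one knot of the path to the next. The number of knots is therefore the number of steps of the algorithm, and it also measures how stable model selection is. Numerical experience has suggested that this number is linear in the dimensions (Rosset and Zhu, 2007; Li and Zhu, 2008).

Much less has been proved. For fixed $p$, Portnoy (1991) showed that the unpenalized regression quantile process has $O_P(n\log n)$ breakpoints. The Lasso path is exponentially long in the worst case (Mairal and Yu, 2012) and polynomially long after a random perturbation (Li and Singer, 2018). The closest results concern the parametric simplex method on other random linear programs. With $n$ rotation invariant constraints in dimension $p$, its mean number of pivots is $O(p^2n^{1/(p-1)})$ (Borgwardt, 1999). With Gaussian constraints the mean is of order $p^{3/2}\sqrt{\log n}$ when $n\to\infty$ and $p$ is held fixed (Borgwardt, 1987). In sign invariant models it is linear (Haimovich, 1983). Smoothed analysis gives polynomial upper bounds (Spielman and Teng, 2004; Bach and Huiberts, 2025). We know of no earlier determination of even the order of the number of knots of \eqref{eq:est} for a robust loss with $p\asymp n$.

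We determine the order and the constant, and we show that the count concentrates. For the absolute and quantile losses, the number $N(I)$ of knots in an interval $I$ satisfies
\[
n^{-3/2}N(I)\longrightarrow\int_I\kappa(\lambda)\,d\lambda\qquad\text{in probability},
\]
with an explicit $\kappa>0$. The exponent has a simple source. The estimator interpolates as many observations as it selects variables, so its dual vector solves a \emph{square} linear system, which is nearly singular. As $\lambda$ varies, on the order of $n$ dual coordinates move at speed $\sqrt n$, and a knot occurs whenever one of them reaches a bound.

State evolution alone cannot see events on the scale $n^{-3/2}$. We start instead from an exact formula of Kac--Rice type for the law of the optimal basis (see Aza\"is and Wschebor, 2009). The use of such formulas to locate empirical risk minimizers follows Maillard, Ben Arous and Biroli (2020) and Asgari, Montanari and Saeed (2025). From the formula we deduce that the dual velocity has an exact multivariate $t$ law with three degrees of freedom. We then construct shears of the data that move a single dual coordinate. They lead to an identity in the spirit of Mecke's characterization of the Poisson process (Last and Penrose, 2017). Concentration follows by resampling the path near one penalty level while it is frozen near another.

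Throughout, $\|\cdot\|$ is the Euclidean or operator norm. For vectors of any length we put $\langle y,y'\rangle=y^\top y'/n$ and $\|y\|_n=\|y\|/\sqrt n$. The matrix $A_S$ consists of the columns in $S$, and $A_{TS}$ of its rows in $T$. Vectors indexed by a subset are padded with zeros. We write $P_F$ and $P_F^\perp$ for the orthogonal projections onto a subspace (or vector) $F$ and onto its complement, and $\phi_\sigma$ for the $N(0,\sigma^2 I)$ density. The letter $\chi$ always denotes a chi variable with three degrees of freedom. Constants $c,C>0$ do not depend on $n$ and are uniform over compact sets of $\lambda$. The probability space is enlarged when needed.

Section~\ref{sec:loss} gives the losses and the conditions. Section~\ref{sec:path} describes the path algorithm. Section~\ref{sec:theory} contains the main theorems, and Section~\ref{sec:RE} compares P-LAD with P-LS. All proofs are in Section~\ref{sec:proofs}.

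\section{Piecewise Linear Robust Loss Functions}\label{sec:loss}

For $q_-<0<q_+$ consider the loss $\rho(y)=\max(q_-y,q_+y)$. Its subgradients fill the interval $J=[q_-,q_+]$. If $\Pi_J$ denotes projection onto $J$, the effective score of Bradic (2015) is $y\mapsto b\,\Pi_J(y/b)$.

\begin{example}[Absolute Deviation Loss] Here $J=[-1,1]$.\end{example}
\begin{example}[Quantile Loss] At level $\tau\in(0,1)$, $J=[\tau-1,\tau]$.\end{example}

\noindent{\bf Condition (R)}: The loss is $\rho(y)=\max(q_-y,q_+y)$ with $q_-<0<q_+$.

\medskip\noindent{\bf Condition (D)}: The errors are i.i.d.\ with a positive density $f$. The function $\log f$ is locally Lipschitz, and a version $\psi$ of its derivative satisfies $|\psi(y)-\psi(y')|\le C(1+|y-y'|)$.

\medskip
The normal, Laplace, Student and Cauchy laws satisfy this condition, as do finite normal mixtures. It implies
\begin{equation}\label{eq:D}
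|\log f(y+t)-\log f(y)-t\psi(y)|\le C(|t|+t^2).
\end{equation}
Since $\EE[f(W_1+t)/f(W_1)]=1$, it follows that $\psi(W_1)$ is sub-Gaussian. Also $f(y)\le C\{f(y+t)+f(y-t)\}$ for $|t|\le1$, so $f$ is bounded. For a vector $y$ we write $f(y)=\prod_if(y_i)$.

\medskip\noindent{\bf Condition (A)}: The $A_{ij}$ are i.i.d.\ $N(0,1/n)$. The entries of $x_0$ are i.i.d.\ copies of a variable $X$ with $\PP(X\ne0)>0$. The objects $A,x_0,W$ are independent, and $n/p\to\delta\in(0,\infty)$.

\medskip
Sparse signals with $p>n$ are included. The three conditions are assumed from now on, except that (R) does not apply to statements about P-LS.

\section{The Parametric Simplex Path}\label{sec:path}

A \emph{basis} consists of a set $S$ of variables, a set $T$ of observations with $|S|=|T|=k$, signs $s\in\{\pm1\}^S$ and scores $\bar u\in\{q_-,q_+\}^{T^c}$. Put $D=\det A_{TS}$. For a given basis the algorithm has three steps.

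\medskip\noindent{\bf Estimation}: Put $x_S=A_{TS}^{-1}Y_T$, $x_{S^c}=0$ and $r=Y-Ax$. For the analysis, also put $v=x_0-x$ and $z=Av=r-W$. These vectors do not depend on $\lambda$.

\medskip\noindent{\bf Score}: Put $u_{T^c}=\bar u$, determine $u_T$ from $A_S^\top u=\lambda s$, and put $w=A^\top u$. These vectors are affine in $\lambda$, with derivatives $\dot u=A_{TS}^{-\top}s$ and $\dot w=A^\top\dot u$. The basis is \emph{optimal} at $\lambda$ if
\begin{equation}\label{eq:opt}
\sign x_S=s,\qquad \sign r_{T^c}=\sign\bar u,\qquad u_T\in(q_-,q_+)^T,\qquad w_{S^c}\in(-\lambda,\lambda)^{S^c}.
\end{equation}
These are the strict KKT conditions, so $x$ is then the unique solution of \eqref{eq:est}.

\medskip\noindent{\bf Pivot}: A \emph{free index} $\alpha$ is a row $i\in T$ (type 1) or a column $j\notin S$ (type 2). Its \emph{speed} is $V_i=|\dot u_i|$ or $V_j=(|\dot w_j|-1)_+$. The \emph{gap} $\gamma_i$ is the distance from $u_i$ to the endpoint of $J$ toward which $\dot u_i$ points. The gap $\gamma_j$ is defined in the same way from $w_j$, $\dot w_j$ and $[-\lambda,\lambda]$. As the penalty increases, the basis stays optimal until $\lambda+L$, where
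\[
L=\min_\alpha\gamma_\alpha/V_\alpha .
\]
The minimizing index is then pivoted. We write $\iota\in\{1,2\}$ for its type.

\medskip
Given $x_0$, the pair $(A,Y)$ has a density, so the usual nondegeneracy properties hold almost surely. All minors of $[A,Y]$ are nonzero, so each vertex of the linear program corresponds to one basis. Each dual slack is affine in $\lambda$ and almost surely nonzero at any given $\lambda>0$. Thus exactly one basis is optimal at each $\lambda>0$ outside a finite set of \emph{knots}, and a given $\lambda$ is almost surely not a knot. For $k<n$ the minimizing index is almost surely unique, because the shears of Section~\ref{sec:pfknots} move one gap and fix the others. The knot is then a single pivot, and a variable enters the model there exactly when $\iota=2$. The case $k=n$ occurs on at most one segment, since $x$ is then the interpolant of least $l_1$ norm.

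From now on $S,T,x,u,L$ and so on refer to the optimal basis at $\lambda$, unless a basis has been fixed. Primes refer to a second level $\lambda'$.

\section{Theoretical Considerations}\label{sec:theory}

\subsection{The law of the optimal basis}\label{sec:law}

Call $\Theta=(x_0,W,x,r,u,w)$ the \emph{state} at $\lambda$. It determines the basis, $v$ and $z$. Let $\GG_\Theta$ be the Gaussian law of $A$ conditioned on the linear equations $Av=z$ and $A^\top u=w$, with the four vectors treated as fixed.

\begin{lemma}\label{lem:law}
Fix $x_0$, $\lambda$ and a basis. Let $\mathcal D$ be the set of $(x,r,u,w)$ that satisfy $x_{S^c}=0$, $r_T=0$, $u_{T^c}=\bar u$, $w_S=\lambda s$ and \eqref{eq:opt}. For every measurable $\Psi=\Psi(A,x,r,u,w)\ge0$,
\[
\EE[\Psi;\ \text{the basis is optimal}]=\int_{\mathcal D}\phi_{\|u\|_n}(w)\,\EE\bigl[\Psi\,D^2f(r-Av)\bigm|A^\top u=w\bigr]\,dx_S\,dr_{T^c}\,du_T\,dw_{S^c}.
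\]
In particular, the law of $A$ given $\Theta$ is $\GG_\Theta$ reweighted by $D^2$.
\end{lemma}

\subsection{State evolution}\label{sec:SE}

Let $X,W_1,G,H$ be independent, with $G$ and $H$ standard normal. For positive $\sigma,\beta,a,b$ define
\begin{equation}\label{eq:vars}
\begin{aligned}
\su&=\Pi_J\bigl((W_1+\sigma G)/b\bigr),&\sz&=\sigma G-b\su,&\sr&=W_1+\sz,\\
\sw&=\Pi_{[-\lambda,\lambda]}(aX+\beta H),&\sv&=(\sw-\beta H)/a,&\sx&=X-\sv,
\end{aligned}
\end{equation}
and $\sg=\sign\sx$. The state equations are
\begin{equation}\label{eq:SE}
\beta^2=\EE\su^2,\qquad\sigma^2=\EE\sv^2/\delta,\qquad ab=\PP(\sr=0)=\PP(\sx\ne0)/\delta .
\end{equation}
We put $d=ab$. These are the stationary equations of RAMP, with effective noise level $\beta/a$ and threshold $\lambda/a$. The parameter $\omega$ of Bradic (2015) must here be read as $\delta d$, the fraction of variables selected by the estimator. Existence and uniqueness for such systems are due to Bellec and Koriyama (2023). We give a short proof because we also need analyticity.

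\begin{lemma}\label{lem:SE}
For each $\lambda>0$ the system \eqref{eq:SE} has a unique positive solution. The solution is real analytic in $\lambda$, and $d(\lambda)\to0$ as $\lambda\to\infty$.
\end{lemma}

\begin{lemma}\label{lem:emp}
Let $I\subset(0,\infty)$ be compact and $\eps>0$. There is $c>0$ such that, for all large $n$ and each $\lambda\in I$, the following holds with probability at least $1-e^{-cn}$. The empirical laws of $(z_i,u_i,\one\{i\in T\})_{i\le n}$ and $(v_j,w_j,s_j)_{j\le p}$ are within quadratic Wasserstein distance $\eps$ of the laws of $(\sz,\su,\one\{\sr=0\})$ and $(\sv,\sw,\sg)$.
\end{lemma}

Next we describe how the state moves with $\lambda$. Define the vectors in $\RR^2$
\[
\mathbf e=\binom{\sg}{\sv\,|\sg|},\qquad
\mathbf m=\frac{\EE[\mathbf e\sv]}{\delta\sigma},\qquad
\mathbf c=\Bigl(\mathbf m\,G+\frac{\EE[\mathbf eH]}{\delta\beta}\,\su\Bigr)\one\{\sr=0\},
\]
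and put
\begin{equation}\label{eq:nu}
\Gamma=d\Bigl(\frac{\EE\mathbf e\mathbf e^\top}{\delta}-\mathbf m\mathbf m^\top\Bigr)+\EE\mathbf c\mathbf c^\top+\frac{\EE[\mathbf c\su]\,\EE[\mathbf c\su]^\top}{\EE[\su^2;\sr\ne0]},\qquad
\nu^2=\frac{\EE[\mathbf e\sg]^\top\Gamma^{-1}\EE[\mathbf e\sg]}{\delta^2}.
\end{equation}
The variables $\sg$, $\sv|\sg|$ and $\sv$ are linearly independent, so the first term of $\Gamma$ is positive definite. Hence $0<\nu<\infty$.

\begin{lemma}\label{lem:vel}
Fix $\lambda>0$. There are standard normal vectors $\zeta\in\RR^n$, $\tilde\zeta\in\RR^p$ and a variable $\chi$, independent of one another and of $\Theta$, such that
\[
\Bigl\|\frac{\dot u_T}{\sqrt n}-\frac\nu\chi\,\zeta_T\Bigr\|_n+\Bigl\|\frac{\dot w_{S^c}}{\sqrt n}-\frac{\nu\sqrt d}{\chi}\,\tilde\zeta_{S^c}\Bigr\|_n\longrightarrow0\quad\text{in probability}.
\]
\end{lemma}

The common factor $1/\chi$ remains random in the limit. It averages out only along the path.

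\subsection{Asymptotic number of knots}\label{sec:knots}

Let $f_1$ and $f_2$ be the densities of $W_1+\sigma G$ and $aX+\beta H$. Define
\[
K_1=b\{f_1(bq_-)+f_1(bq_+)\},\qquad K_2=\frac{\sqrt d}{\delta}\{f_2(-\lambda)+f_2(\lambda)\},\qquad K=K_1+K_2,
\]
and
\begin{equation}\label{eq:kappa}
\kappa(\lambda)=\frac{\nu K}{\pi}.
\end{equation}
These are positive continuous functions of $\lambda$. Let $N(I)$ be the number of knots in $I$, and let $N_m(I)$ be the number of type $m$.

\begin{theorem}\label{thm:main}
Let Conditions {\bf(R)}, {\bf(D)} and {\bf(A)} hold, and let $I\subset(0,\infty)$ be a compact interval. Then, in probability,
\[
\frac{N(I)}{n^{3/2}}\longrightarrow\int_I\kappa(\lambda)\,d\lambda,\qquad
\frac{N_m(I)}{n^{3/2}}\longrightarrow\frac1\pi\int_I\nu K_m\,d\lambda\quad(m=1,2).
\]
If $\EE|W_1|^5+\EE|X|^5<\infty$, the convergence also holds in $L^1$.
\end{theorem}

The next theorem describes the path at the scale of single knots.

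\begin{theorem}\label{thm:local}
Let Conditions {\bf(R)}, {\bf(D)} and {\bf(A)} hold. Let $\mathcal E$ be standard exponential, let $\mathcal R$ have the Rayleigh density $ye^{-y^2/2}$ on $y>0$, and take $\mathcal E,\mathcal R,\chi$ independent.
\begin{enumerate}
\item[(i)] For each $\lambda>0$, $n^{3/2}\kappa(\lambda)L\Rightarrow\sqrt{2/\pi}\,\chi\,\mathcal E$. The type $\iota$ is asymptotically independent of $n^{3/2}L$, and $\PP(\iota=m)\to K_m/K$.
\item[(ii)] If $d(\lambda)\ne d(\lambda')$, then $(n^{3/2}L,\iota)$ and $(n^{3/2}L',\iota')$ are asymptotically independent.
\item[(iii)] For a compact interval $I\subset(0,\infty)$ and $t\ge0$, let $N(I;t)$ count the spacings between consecutive knots in $I$ that exceed $tn^{-3/2}$. Then, in probability,
\[
\frac{N(I;t)}{n^{3/2}}\longrightarrow\int_I\kappa(\lambda)\,\PP\Bigl(\sqrt{2/\pi}\,\mathcal R\,\mathcal E>\kappa(\lambda)t\Bigr)\,d\lambda .
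\]
\end{enumerate}
\end{theorem}

In units of its local mean, a typical spacing thus has the law of $\sqrt{2/\pi}\,\mathcal R\mathcal E$. This law does not depend on the errors, the signal, the quantile level or $\delta$. It is not exponential, so the knots are not asymptotically a homogeneous Poisson process.

\section{Relative Efficiency}\label{sec:RE}

Let $N_{\mathrm{LS}}(I)$ be the number of $\lambda\in I$ at which the support changes when $\rho(y)=y^2/2$.

\begin{theorem}\label{thm:LS}
Let Conditions {\bf(D)} and {\bf(A)} hold, with $\EE W_1^2+\EE X^2<\infty$. For every compact interval $I\subset(0,\infty)$ there is $C$ such that $\EE N_{\mathrm{LS}}(I)\le Cn$.
\end{theorem}

Together with Theorem~\ref{thm:main}, this gives
\[
N_{\mathrm{LS}}(I')/N(I)=O_P(n^{-1/2})
\]
for any two such intervals of positive length. The relative statistical efficiency of P-LAD and P-LS is a constant that depends on the error law. Measured in path steps, the relative efficiency of P-LAD tends to zero under each of these error laws, the Laplace law included. No implementation avoids this cost if it is to list the exact path.

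The comparison also bears on model selection. Along the P-LS path an average variable enters the model $O(1)$ times. Along the robust path it enters $N_2(I)/p\sim(\delta\sqrt n/\pi)\int_I\nu K_2\,d\lambda$ times.

Our proofs use the Gaussian design in an essential way. They do not treat the ends $\lambda\to0$ and $\lambda\to\infty$ of the path, so for the whole path Theorem~\ref{thm:main} gives a lower bound only.

\section{Technical Proofs}\label{sec:proofs}

Four auxiliary results, Lemmas~\ref{lem:apriori}--\ref{lem:spread}, are collected in Section~\ref{sec:aux}.

\subsection{Proofs for Section~\ref{sec:law}}

\begin{proof}[Proof of Lemma~\ref{lem:law}]
Given $A$ with $D\ne0$, the map $(x_S,r_{T^c})\mapsto W=r-A(x_0-x)$ is an affine bijection of $\RR^n$ with Jacobian $|D|$. This accounts for the factor $|D|f(r-Av)$.

Likewise, $y=(u_T,w_{S^c})\mapsto A^\top u-w$ is an affine bijection of $\RR^p$ with Jacobian $|D|$. Its zero $y(A)$ is the dual solution of the basis. For $F$ continuous with compact support in $\{D\ne0,\,u\ne0\}$,
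\[
\EE F(A,y(A))=\lim_{\eps\to0}\int\EE\bigl[F(A,y)\,|D|\,\phi_\eps(A^\top u-w)\bigr]dy
=\int\phi_{\|u\|_n}(w)\,\EE\bigl[F(A,y)\,|D|\bigm|A^\top u=w\bigr]dy,
\]
because $A^\top u$ has density $\phi_{\|u\|_n}$ for fixed $u$. The two sides define measures carried by that open set, so the identity extends to all measurable $F\ge0$. This proves the formula. The last assertion follows by conditioning also on $Av$.
\end{proof}

We record the form of $\GG_\Theta$. With $\tilde A$ a fresh matrix of i.i.d.\ $N(0,1/n)$ entries,
\begin{equation}\label{eq:cond}
Ae=\frac{\langle v,e\rangle}{\|v\|_n^2}\,z+\frac{\langle w,P_v^\perp e\rangle}{\|u\|_n^2}\,u+P_u^\perp\tilde AP_v^\perp e,\qquad e\in\RR^p .
\end{equation}
Let $F_\Theta$ be the space of vectors supported on $S$ and orthogonal to $v$ and $s$. On $F_\Theta$ the first two terms vanish. Hence, under $\GG_\Theta$, the matrix $A$ maps an orthonormal basis of any subspace $F\subset F_\Theta$ to i.i.d.\ $N(0,P_u^\perp/n)$ vectors that are independent of $AP_F^\perp$.

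\subsection{Proofs for Section~\ref{sec:SE}}

\begin{proof}[Proof of Lemmas~\ref{lem:SE} and~\ref{lem:emp}]
\emph{Step 1: uniqueness.} By Stein's lemma, the last two equations of \eqref{eq:SE} are equivalent to
\begin{equation}\label{eq:stein}
\EE\su G=a\sigma,\qquad \EE\sv H/\delta=-b\beta .
\end{equation}
Take two solutions at the same $\lambda$, with subscripts 1 and 2. We have $\su\in\partial\rho(W_1+\sz)$ and $\sw\in\lambda\,\partial|\cdot|(X-\sv)$. Monotonicity of subdifferentials, \eqref{eq:vars} and \eqref{eq:stein} give
\begin{align*}
0&\le\EE(\su_1-\su_2)(\sz_1-\sz_2)-\EE(\sw_1-\sw_2)(\sv_1-\sv_2)/\delta\\
&=-(a_1+a_2)(\sigma_1\sigma_2-\EE\sv_1\sv_2/\delta)-(b_1+b_2)(\beta_1\beta_2-\EE\su_1\su_2).
\end{align*}
By Cauchy--Schwarz, $\su_1$ is a positive multiple of $\su_2$. Both have essential supremum $q_+$, so they are equal. Since $(W_1,G)$ has a density, this forces $b_1=b_2$ and $\sigma_1=\sigma_2$. Then \eqref{eq:SE} gives $\beta_1=\beta_2$ and $a_1=a_2$.

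\emph{Step 2: analyticity near a solution.} The normal distribution function is entire, and it is bounded on each set $\{|\mathrm{Im}\,t|\le C+|\mathrm{Re}\,t|/2\}$. Hence $\PP(W_1+\sigma G\le y)$ is real analytic in $(y,\sigma)$, and the same holds with $X$ in place of $W_1$. The equations \eqref{eq:SE} can be written using such probabilities and truncated moments over bounded intervals, so they are analytic.

Let $\partial$ denote differentiation in $(\sigma,\beta,a,b)$ along a null vector of their Jacobian. Almost surely $\partial\su\,\partial\sz=0$ and $\partial\sw\,\partial\sv=0$. The linearized equations then give
\[
0=\EE\,\partial\su\,\partial\sz-\EE\,\partial\sw\,\partial\sv/\delta
=-a\bigl\{\EE(\partial\sv)^2/\delta-(\partial\sigma)^2\bigr\}-b\bigl\{\EE(\partial\su)^2-(\partial\beta)^2\bigr\}.
\]
Since $\EE\su\,\partial\su=\beta\,\partial\beta$ and $\EE\sv\,\partial\sv/\delta=\sigma\,\partial\sigma$, both braces are nonnegative. So $\partial\su$ is a multiple of $\su$. It vanishes on $\{\sr\ne0\}$, hence everywhere. As in Step 1, the null vector is zero, and the analytic implicit function theorem applies.

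\emph{Step 3: comparison with a product law.} Let $\cA$ be the event of Lemma~\ref{lem:apriori}. Split it into $O(n^4)$ cells. On each cell $k$ is fixed, and $(\|v\|_n,\|u\|_n,\langle u,z\rangle)$ is within $1/n$ of a fixed point $(\hat\sigma,\hat\beta,\hat\mu)$. Define $\hat a,\hat b\in(0,C]$ by
\[
\hat a\hat b=(k+1)/n,\qquad \hat a\hat\sigma^2-\hat b\hat\beta^2=\hat\mu .
\]
Take $U$ uniform on $[0,1]$ and independent of the data. Put $\tilde z=z+Uu/\|u\|$ and
\[
\tilde W=r-\tilde z,\qquad g=(\tilde z+\hat bu)/\hat\sigma,\qquad h=(w-\hat av)/\hat\beta .
\]
We claim that, given $x_0$, the law of $(\tilde W,g,h)$ restricted to the cell has density at most
\begin{equation}\label{eq:dom}
e^{C\sqrt n}f(\tilde W)\,\phi_1(g)\,\phi_1(h).
\end{equation}

By Lemma~\ref{lem:law}, for each basis the density of $(x_S,r_{T^c},u_T,w_{S^c},\tilde W)$ is at most
\begin{equation}\label{eq:dens}
\phi_{\|u\|_n}(w)\,(2\pi\|v\|_n^2)^{-(n-1)/2}\exp\Bigl(-\frac{\|P_u^\perp z\|^2}{2\|v\|_n^2}\Bigr)f(W)\,\GG_\Theta(D^2),
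\end{equation}
where $\GG_\Theta(D^2)$ is the mean of $D^2$ under $\GG_\Theta$. We make four observations on the cell.

First, $\|W-\tilde W\|\le1$, so \eqref{eq:D} gives $f(W)\le e^{C\sqrt n}f(\tilde W)$.

Second, write the columns of $A_{TS}$ in an orthonormal basis adapted to $F_\Theta$, whose dimension $m$ is at least $k-2$. Given the matrix $M$ of the other columns, the mean of $D^2$ is at most $\det(M^\top M)\,m!\,n^{-m}$. The norm of $M$ has bounded moments by \eqref{eq:cond}. Therefore
\[
\GG_\Theta(D^2)\le Cn^2k!\,n^{-k}\le Cn^3(\hat a\hat b)^ke^{-k}.
\]

Third, $\tilde W+\hat\sigma g=r+\hat bu$ and $\hat ax_0+\hat\beta h=w+\hat ax$. By \eqref{eq:opt}, the vectors $u,\tilde z,r,w,v,x$ are recovered coordinatewise from $(\tilde W,g,x_0,h)$ by the formulas \eqref{eq:vars}, with the hatted parameters. So the change of variables to $(\tilde W,g,h)$ is injective across all bases. Its Jacobian is $(\hat a\hat b)^k\hat\sigma^{-n}\hat\beta^{-p}$.

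Fourth, expanding the squares and using $\langle u,z\rangle=\langle w,v\rangle$ gives
\[
\|g\|_n^2+\|h\|_n^2=\|P_u^\perp z\|_n^2/\hat\sigma^2+\|w\|_n^2/\hat\beta^2+2\hat a\hat b+O(n^{-1/2}).
\]
When these facts are inserted in \eqref{eq:dens}, the factors $(\hat a\hat b)^{\pm k}$ and $e^{\pm k}$ cancel. This proves \eqref{eq:dom}.

\emph{Step 4: identification of the limit.} Fix $\eta>0$. By \eqref{eq:dom} and the theorems of Sanov and Cram\'er, the following holds outside an event of probability $e^{-cn}$, uniformly in $\lambda\in I$. The empirical laws of $(\tilde W_i,g_i)$ and $(x_{0j},h_j)$ are within $\eta$ of the laws of $(W_1,G)$ and $(X,H)$ in the bounded Lipschitz metric. The empirical second moments of $g$ and $h$ are within $\eta$ of one.

Take any sequence of such outcomes with $\eta\to0$ and $\lambda_n\to\lambda$. Pass to a subsequence on which the hatted parameters converge to $(\sigma,\beta,a,b)$, where $\sigma,\beta>0$ and $a,b\ge0$. Then $k/p\to\PP(|aX+\beta H|>\lambda)>0$, so $ab=\lim k/n>0$. The coordinatewise maps \eqref{eq:vars} are continuous off a null set. Those for $u,\tilde z,w,v$ grow at most linearly in $g$ or $h$. Hence the empirical laws in Lemma~\ref{lem:emp} converge, together with their second moments. The identities $\|u\|_n\to\beta$, $\|v\|_n\to\sigma$ and $|T|=|S|=k$ now give \eqref{eq:SE}.

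This proves existence, and Steps 1 and 2 give uniqueness and analyticity. Every subsequential limit is thereby identified, which proves Lemma~\ref{lem:emp}. Finally, $\lambda^2k\le\|A\|^2\|u\|^2$ shows that $d(\lambda)=O(\lambda^{-2})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:vel}]
Condition on $\Theta$ and on $A_S[s,v_S]$, and put $M=A_{TS}[s,v_S]$. Apply Lemma~\ref{lem:t3} to the columns of $A_{TS}$ along $F_\Theta$, with
\[
\Sigma=I-u_Tu_T^\top/\|u\|^2,\qquad\Sigma^{-1}=I+u_Tu_T^\top/\|\bar u\|^2 .
\]
We obtain $\dot u_T=y_0+\varrho Q\zeta^\circ/\chi$ with $\zeta^\circ$ standard normal, where
\[
\varrho^2=y_0^\top\Sigma y_0=(k,s^\top v)\,(M^\top\Sigma^{-1}M)^{-1}(k,s^\top v)^\top .
\]

To evaluate $\varrho$, apply \eqref{eq:cond} to $e=s$ and $e=v_S$. Use Lemma~\ref{lem:emp} and substitute $\sz=\sigma G-b\su$, $\sw=\beta H+a\sv$ and \eqref{eq:stein}. On the rows in $T$, the first two terms of \eqref{eq:cond} become $\mathbf c$. The third adds Gaussian noise with limiting covariance $\EE\mathbf e\mathbf e^\top/\delta-\mathbf m\mathbf m^\top$. Thus, along any sequence of states whose empirical laws converge, $M^\top\Sigma^{-1}M/n\to\Gamma$ under $\GG_\Theta$, with all moments.

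After the columns along $F_\Theta$ are integrated out, the weight $D^2$ becomes a constant multiple of $\det(M^\top\Sigma^{-1}M/n)$. This tends to $\det\Gamma>0$ in $L^1$, so the convergence in probability survives the reweighting. Hence $\varrho^2/n\to\nu^2$.

We have $\|\Sigma^{-1}\|=O_P(1)$, and $\Sigma$ is the identity on vectors orthogonal to $u_T$. So all but at most one of the $k-2$ columns of $Q$ can be taken orthonormal. It follows that
\[
\|\dot u_T-\varrho\,\zeta_T/\chi\|=O_P(\sqrt n)
\]
for a standard normal $\zeta$ that is independent of $\chi$ and of the conditioning. This proves the first assertion.

Now condition on all of $A_S$. The weight does not involve $A_{S^c}$, so $A_{S^c}=\bar A+P_u^\perp\hat AP_{v_{S^c}}^\perp$ with $\hat A$ a fresh matrix of $N(0,1/n)$ entries. The matrix $\bar A$ has rank at most two and norm $O_P(1)$. It is determined by $\Theta$ and $A_Sv_S$, so it is independent of $\zeta$, and $\|\bar A^\top\dot u\|=O_P(\sqrt n)$. Therefore
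\[
\bigl\|\dot w_{S^c}-\|P_u^\perp\dot u\|_n\,\tilde\zeta_{S^c}\bigr\|=O_P(\sqrt n)
\]
for a fresh standard normal $\tilde\zeta$. Since $\|P_u^\perp\dot u\|/n=\nu\sqrt d/\chi+o_P(1)$, the second assertion follows.
\end{proof}

\subsection{Proofs for Section~\ref{sec:knots}}\label{sec:pfknots}

Throughout, $\eps>0$ is smaller than $1$, $\lambda$ and $(q_+-q_-)/2$. Define
\[
R_n=\frac{K\|\dot u\|}{n\sqrt{2\pi d}},\qquad
\cH_{m,\eps}=\frac1\eps\sum_{\alpha\text{ of type }m}V_\alpha\one\{\gamma_\alpha\le\eps\},\qquad \cH_\eps=\cH_{1,\eps}+\cH_{2,\eps}.
\]
By Lemma~\ref{lem:vel}, and since $\EE\chi^{-1}=\sqrt{2/\pi}$,
\begin{equation}\label{eq:R}
R_n\Rightarrow R=\sqrt{\pi/2}\,\kappa/\chi,\qquad\EE R=\kappa .
\end{equation}
The state $\Theta$ determines which coordinates lie within $\eps$ of each endpoint. Lemmas~\ref{lem:emp} and~\ref{lem:vel}, the law of large numbers and $\EE(\zeta_1)_+=1/\sqrt{2\pi}$ therefore give, for fixed $\eps$,
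\begin{equation}\label{eq:H}
n^{-3/2}\cH_{m,\eps}=\frac{K_{m,\eps}}{K}R_n+o_P(1),\qquad
n^{-2}\sum_\alpha V_\alpha^2\one\{\gamma_\alpha\le\eps\}\le C\eps R_n^2+o_P(1).
\end{equation}
Here
\[
K_{1,\eps}=\eps^{-1}\PP\bigl(0<\operatorname{dist}(\su,\partial J)\le\eps\bigr),\qquad
K_{2,\eps}=\sqrt d\,(\delta\eps)^{-1}\PP\bigl(0<\lambda-|\sw|\le\eps\bigr).
\]
These quantities are bounded, and they tend to $K_1$ and $K_2$ as $\eps\to0$.

\medskip\noindent{\bf Shears}: Fix $x_0$, a basis and a free index $\alpha$. Let $\xi\in\RR^n$ satisfy $\xi^\top u=1$ and $\xi^\top\dot u=0$, and also $\xi_i=0$ if $\alpha$ is the row $i$. With $e_i,e_j$ the coordinate vectors, the shear of size $y$ is
\[
(A,Y)\mapsto(A+y\,\xi e_j^\top,\,Y)\quad\text{if }\alpha=j,\qquad
(A,Y)\mapsto(I-y\,\xi e_i^\top)(A,Y)\quad\text{if }\alpha=i .
\]
Substitute these in the equations of Section~\ref{sec:path}, using $x_j=0$ and $r_i=0$. The shear adds $y$ to $w_j$ or to $u_i$, and it changes nothing else in $x,r,u,w,\dot u,\dot w$. Thus it traces a line in the data space, parametrized by $\gamma_\alpha$. All speeds and all other gaps are constant on this line, and so is $L_{-\alpha}=\min_{\alpha'\ne\alpha}\gamma_{\alpha'}/V_{\alpha'}$.

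The data have density $\mathsf p\propto\exp(-n\|A\|_F^2/2)f(Y-Ax_0)$. Since $x_{0j}=v_j$ and $W_i=-z_i$ at free indices, its logarithmic derivatives along the shears are
\begin{equation}\label{eq:score}
\partial_j\log\mathsf p=-n(A^\top\xi)_j-v_j\,\xi^\top\psi(W),\qquad
\partial_i\log\mathsf p=n(AA^\top\xi)_i+z_i\,\xi^\top\psi(W).
\end{equation}
We put $\ell_n=n^{3/2}L$ and $\ell_n'=n^{3/2}L'$, with values in the compact space $[0,\infty]$.

\begin{lemma}\label{lem:upper}
For each $\lambda>0$ and $t>0$,
\begin{equation}\label{eq:upper}
\limsup_n\Bigl\{\PP(\ell_n\le t)-\EE\bigl[(R_n\wedge B)(\ell_n\wedge t)\bigr]\Bigr\}\le t\,\EE(R-B)_+\qquad\text{for all }B>0 .
\end{equation}
Moreover, $\limsup_nn^{-3/2}\EE[N(I)\one_\cA]\le\int_I\kappa$. Under the moment condition of Theorem~\ref{thm:main}, the factor $\one_\cA$ may be dropped.
\end{lemma}

\begin{proof}
Let $\cG=\{0<k<n,\ \|v\|_n\le C_0\}$, where $C_0$ is the bound in Lemma~\ref{lem:apriori}. Under the moment condition take $C_0=\infty$. For each basis use $\xi=\bar u/\|\bar u\|^2$. By Fubini's theorem, Lebesgue measure disintegrates into Lebesgue measures on the shear lines, and $\cG$ is constant on each line.

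On a line the basis is optimal either for all $\gamma_\alpha\in(0,\eps]$ or for none. Also
\[
\sup_{0<\gamma_\alpha\le\eps}\mathsf p\le\int_0^\eps\mathsf p\,\bigl(\eps^{-1}+|\partial_\alpha\log\mathsf p|\bigr)\,d\gamma_\alpha .
\]
Let $\theta>0$. The index $\alpha$ attains $L$, with $L\le\theta$, exactly when $\gamma_\alpha\le V_\alpha(\theta\wedge L_{-\alpha})$. Sum over bases and indices. If the minimizing index has $\gamma_\alpha>\eps$ and $L\le\theta$, then $\theta\|V\|>\eps$, and we use Markov's inequality. Since $L_{-\alpha}=L$ for all but one $\alpha$, we obtain
\begin{equation}\label{eq:up}
\PP(\cG,\,L\le\theta)\le\EE\bigl[\one_\cG\{(\theta\wedge L)\cH_\eps+\theta\Delta_\eps\}\bigr],\qquad
\Delta_\eps=\frac{2\|V\|}\eps+\sum_\alpha V_\alpha|\partial_\alpha\log\mathsf p|\one\{\gamma_\alpha\le\eps\}.
\end{equation}

Next we check uniform integrability. We have $\|V\|\le(1+\|A\|)\|\dot u\|$ and, by \eqref{eq:score},
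\[
\|(\partial_\alpha\log\mathsf p)_\alpha\|\le C(n-k)^{-1/2}(1+\|A\|)\bigl(n\|A\|+\|v\|\,\|\psi(W)\|\bigr).
\]
Let $\mathcal T=\cA\cap\{k\le(1-c)n,\ \|v_{S^c}\|_n\ge c\}$. By Lemma~\ref{lem:emp}, for small $c$ the probability of $\mathcal T^c$ is exponentially small, uniformly in $\lambda\in I$. On $\mathcal T$ the last display is at most $C\sqrt n$. So $n^{-3/2}(\cH_\eps+\Delta_\eps)\one_{\mathcal T}\le C\eps^{-1}\|\dot u\|\one_{\mathcal T}/n$, which is bounded in $L^2$ by Lemma~\ref{lem:mom}(ii).

On $\cG\setminus\mathcal T$, Cauchy--Schwarz and Lemma~\ref{lem:mom}(i) bound the expectation of $\cH_\eps+\Delta_\eps$ by
\[
\eps^{-1}n^C\,\EE\bigl[(1+\|A\|)^6(1+\|\psi(W)\|)^2(1+\|v\|)^4;\ \cG\setminus\mathcal T\bigr]^{1/2}.
\]
This tends to zero by H\"older's inequality. When $C_0=\infty$ we use $\|v\|\le C\|W\|_1+2\|x_0\|_1$, which follows by comparing the objective at $x$ and at $x_0$.

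Thus $n^{-3/2}(\cH_\eps+\Delta_\eps)\one_\cG$ is uniformly integrable, with means bounded over $\lambda\in I$. By \eqref{eq:H} and Cauchy--Schwarz,
\[
n^{-3/2}\EE[\one_\cG\cH_\eps]\to\kappa\,(K_{1,\eps}+K_{2,\eps})/K,\qquad\limsup_nn^{-3/2}\EE[\one_\cG\Delta_\eps]\le C\sqrt\eps .
\]
Take $\theta=tn^{-3/2}$ in \eqref{eq:up}, and let $n\to\infty$ and then $\eps\to0$. Since $\PP(\cG)\to1$, this gives \eqref{eq:upper}.

Finally, on $\cA$ (and always, if $C_0=\infty$),
\[
N(I)\le2+\liminf_{\theta\to0}\theta^{-1}\int_I\one\{\cG,\,L\le\theta\}\,d\lambda .
\]
By Fatou's lemma and \eqref{eq:up}, the mean of the right side is at most $2+\int_I\EE[\one_\cG(\cH_\eps+\Delta_\eps)]\,d\lambda$. Dominated convergence, first in $n$ and then in $\eps$, completes the proof.
\end{proof}

The reverse inequality holds even when the path near a second level is frozen.

\begin{lemma}\label{lem:lower}
Let $d(\lambda)>d(\lambda')$. Let $\mathcal Z=\varphi(R_n,\ell_n',\iota')$, where $\varphi$ is measurable with values in $[0,1]$. For $t,B>0$ and $m=1,2$,
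\[
\liminf_n\ \EE\Bigl[\mathcal Z\Bigl(\one\{\ell_n\le t,\ \iota=m\}-\frac{K_m}K(R_n\wedge B)(\ell_n\wedge t)\Bigr)\Bigr]\ge0 .
\]
\end{lemma}

\begin{proof}
Take $\cA$ for an interval containing both levels. By Lemma~\ref{lem:emp}, $|T\setminus T'|\ge cn$ with probability tending to one. Split $T\setminus T'$ into its first and second halves $E_1,E_2$. For $E\in\{E_1,E_2\}$, let $\xi^E$ be the vector of least Euclidean norm that is supported on $E$ and satisfies
\[
\xi^\top u=1,\qquad\xi^\top\dot u=\xi^\top u'=0,\qquad\|\xi\|_\infty\le C_1/n .
\]
By $l_1$--$l_\infty$ duality it exists if $\|(u-y_1u'-y_2\dot u)_E\|_1\ge n/C_1$ for all $y_1,y_2$. The vector $u'$ is constant on at least half of $E$. So, given $\eta>0$, Lemma~\ref{lem:spread} provides $C_1$ such that both vectors exist with probability at least $1-\eta$ for large $n$. For a column we shear with $\xi^{E_1}$. For a row we use a half that does not contain that row.

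Fix the two bases. Then $\xi^E$ is a function of $(u_E,\dot u_E)$. These vectors do not depend on a column $j\notin S$. They are also unchanged when arbitrary multiples of a row $i\in T\setminus E$ are added to the rows in $E$, since this changes only the $i$th entries of $u$ and $\dot u$. Hence $\xi^E$ is constant on affine spaces that contain the shear lines. By Fubini's theorem, Lebesgue measure again disintegrates along these lines.

Because $\xi^E$ vanishes on $T'$ and is orthogonal to $u'$, the shears do not change $x',u',w',\dot u',\dot w'$. They change $r'$ by $-y\,\xi^Ex_j'$ or by $-y\,\xi^Er_i'$. Put
\[
\Lambda_j=n|(A^\top\xi^E)_j|+|v_j|+|x_j'|,\qquad\Lambda_i=n|(AA^\top\xi^E)_i|+|z_i|+|r_i'|,
\]
and call $\alpha$ \emph{tame} if $\Lambda_\alpha\le\eps^{-3/4}$. At free indices $x_j'=v_j-v_j'$ and $r_i'=z_i'-z_i$. So $\sum_\alpha\Lambda_\alpha^2\le C_2n$ on $\cA$, where $C_2$ depends on $C_1$ but not on $\eps$. Thus at most $C_2\eps^{3/2}n$ indices are not tame. By Cauchy--Schwarz and \eqref{eq:H}, they contribute at most $C\sqrt{C_2}\,\eps^{1/4}R_n+o_P(1)$ to $n^{-3/2}\cH_\eps$.

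Let $\theta=tn^{-3/2}$. Let $\Omega$ be the event that $\cA$ holds, both vectors $\xi^E$ exist, $\theta\|V\|\le\eps$, and $\min_{l\notin T'}|r_l'|>C_1\eps^{1/4}/n$. We have $\|V\|=O_P(n)$. Also $\PP(0<|r'_l|\le y)\le2y\sup f$ for $y>0$. Indeed, on $\{r_l'>0\}$ the vector $x'$ is the unique solution of the problem in which the $l$th loss is replaced by its linear branch. That solution does not depend on $W_l$, and the case $r_l'<0$ is the same. Hence
\[
\limsup_n\PP(\Omega^c)\le\eta+CC_1\eps^{1/4}.
\]

Consider a shear line for $\alpha$ that contains a point of $\Omega$ at which the two fixed bases are optimal, $\alpha$ is tame and $\gamma_\alpha\le\eps$. On the whole segment $0<\gamma_\alpha\le\eps$ no entry of $r'$ changes sign. So both bases stay optimal there, and $\mathcal Z$ is constant. By \eqref{eq:D} and \eqref{eq:score}, $\log\mathsf p$ varies on the segment by at most $C_3\eps^{1/4}$, with $C_3$ independent of $\eps$. On the part $0<\gamma_\alpha<V_\alpha(\theta\wedge L_{-\alpha})$ of the segment, $\alpha$ is the unique minimizing index and $L\le\theta$. These events are disjoint for different bases and indices. Integrating over lines and summing gives
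\[
\EE\bigl[\mathcal Z\one\{\ell_n\le t,\iota=m\}\bigr]\ge e^{-C_3\eps^{1/4}}\,
\EE\Bigl[\mathcal Z\one_\Omega\,\frac{\theta\wedge L}{\eps}\sum_{\alpha\text{ tame, of type }m}V_\alpha\one\{\gamma_\alpha\le\eps\}\Bigr].
\]
Apply \eqref{eq:H}, and let $n\to\infty$, $\eps\to0$ and $\eta\to0$, in that order.
\end{proof}

\begin{lemma}\label{lem:indep}
If $d(\lambda)>d(\lambda')$, then $R_n$ is asymptotically independent of $(\ell_n',\iota')$.
\end{lemma}

\begin{proof}
Condition on $\Theta$ and fix a candidate basis for $\lambda'$. Let $F\subset F_\Theta$ consist of the vectors supported on $S\setminus S'$ and orthogonal to $x_0,v,s$. We reveal $A$ in three stages.

First reveal $AP_F^\perp$. This determines $A_{S'}$ and $Y$, and hence $x',r',u',\dot u'$. Next put $\cU=\operatorname{span}(u,u',\dot u')$ and reveal $P_\cU A$. This determines $w'$ and $\dot w'$. We now know whether the candidate is optimal and, if it is, the value of $(\ell_n',\iota')$. Finally put $F_0=\{e\in F:e\perp w',\dot w'\}$ and reveal $AP_{F_0}^\perp$.

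By Lemma~\ref{lem:law} and \eqref{eq:cond}, the remaining $m=\dim F_0$ columns are i.i.d.\ $N(0,P_\cU^\perp/n)$, reweighted by $D^2$. Apply Lemma~\ref{lem:t3} with $\Sigma=(P_\cU^\perp)_{TT}$, and use the result for the candidate that is optimal. We get $\dot u=y_0+\varrho Q\zeta^\circ/\chi$, where $(\zeta^\circ,\chi)$ has its standard law given all that was revealed. Here $m\ge k-k'-5\ge cn$ with probability tending to one, and
\begin{equation}\label{eq:split}
\|\dot u\|^2=\varrho^2\bigl(1+\|\zeta^\circ\|^2/\chi^2\bigr)+\|P_\cU\dot u\|^2 .
\end{equation}
Since $\|\dot u\|=O_P(n)$, this shows that $\varrho=O_P(\sqrt n)$.

We claim that the last term of \eqref{eq:split} is negligible. On at least half of $S\setminus S'$, the vector $w$ is constant and equal to $\lambda$ or $-\lambda$. Apply Lemma~\ref{lem:spread} at $\lambda'$ to this set. Since $\|u\|$, $\|u'\|$ and $\|\dot u'\|/\sqrt n$ are $O_P(\sqrt n)$, we obtain
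\[
\|y\|\le O_P(1)\,\|A_S^\top y\|\qquad\text{uniformly over }y\in\cU .
\]
By construction $A_S^\top\cU\perp F_0$, $P_{F_0}^\perp A_S^\top y_0=s$ and $P_{F_0}^\perp A_S^\top Q=0$. Also $\|P_\cU^\perp y_0\|=\varrho$ and $\|P_\cU^\perp Q\|=1$. Therefore
\[
\|A_S^\top P_\cU y_0\|\le\sqrt k+\|A\|\varrho,\qquad\|A_S^\top P_\cU Q\|\le\|A\| .
\]
So $\|P_\cU y_0\|=O_P(\sqrt n)$, and $P_\cU Q$ has rank at most three and norm $O_P(1)$. Hence $\|P_\cU\dot u\|=O_P(\sqrt n)$, as claimed.

By \eqref{eq:split}, $R_n=\Xi_n/\chi+o_P(1)$, where $\Xi_n=K\varrho\sqrt m/(n\sqrt{2\pi d})$ and $\chi$ is independent of $(\Xi_n,\ell_n',\iota')$. By \eqref{eq:R}, the limit law of $R_n$ is itself that of a constant divided by $\chi$. Take characteristic functions of logarithms and cancel that of $-\log\chi$, which is nonzero near the origin. It follows that $\Xi_n$ converges in probability to that constant, which proves the lemma.
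\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:local}]
Let $d(\lambda)>d(\lambda')$. Pass to a subsequence on which $(R_n,\ell_n,\iota,\ell_n',\iota')$ converges in law to some $(R,\ell,\iota,\ell',\iota')$. Let $t$ be a continuity point of the law of $\ell$. By Lemma~\ref{lem:lower} with continuous $\varphi$ and $B\to\infty$,
\[
\EE\Bigl[\one\{\ell\le t,\ \iota=m\}-\frac{K_m}KR\,(\ell\wedge t)\Bigm|R,\ell',\iota'\Bigr]\ge0,\qquad m=1,2 .
\]
By \eqref{eq:upper}, the sum of these two variables has nonpositive mean, so both vanish. The conditional distribution function $\mathsf F$ of $\ell$ therefore solves $\mathsf F(t)=R\int_0^t(1-\mathsf F)$. This gives
\[
\PP(\ell\le t,\ \iota=m\mid R,\ell',\iota')=\frac{K_m}K\bigl(1-e^{-Rt}\bigr).
\]
By Lemma~\ref{lem:indep}, $R$ is independent of $(\ell',\iota')$, and hence so is $(\ell,\iota)$. By Lemma~\ref{lem:SE}, every $\lambda$ admits a $\lambda'$ with $d(\lambda')<d(\lambda)$. Parts (i) and (ii) of Theorem~\ref{thm:local} follow.

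The function $d$ is analytic and not constant, so $d(\lambda)\ne d(\lambda')$ for almost every pair. Consider
\[
M_m(t)=\Leb\{\lambda\in I:\ n^{3/2}L\le t,\ \iota=m\}.
\]
By (i), (ii) and bounded convergence, its mean converges and its variance tends to zero. Thus
\begin{equation}\label{eq:M}
M_m(t)\longrightarrow\int_I\frac{K_m}K\,\EE\bigl(1-e^{-Rt}\bigr)\,d\lambda\qquad\text{in probability}.
\end{equation}
Each knot contributes at most $tn^{-3/2}$ to $M_m(t)$, and at most one knot outside $I$ contributes. So $N_m(I)+1\ge n^{3/2}M_m(t)/t$. Letting $t\downarrow0$ gives
\[
n^{-3/2}N_m(I)\ge\int_I\kappa\,\frac{K_m}K\,d\lambda-o_P(1),\qquad m=1,2 .
\]
The sum of these lower bounds equals the upper bound on the mean in Lemma~\ref{lem:upper}. Hence both $n^{-3/2}N_m(I)\one_\cA$ converge in $L^1$. Since $\PP(\cA)\to1$, and $\one_\cA$ can be dropped under the moment condition, Theorem~\ref{thm:main} is proved.

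For part (iii), the case $t=0$ is Theorem~\ref{thm:main}. Let $\Delta_1,\Delta_2,\dots$ be the spacings between consecutive knots in $I$. The concave function $t\mapsto\sum_l(\Delta_l\wedge tn^{-3/2})$ has right derivative $n^{-3/2}N(I;t)$. It differs from $M_1(t)+M_2(t)$ by at most $2tn^{-3/2}$. By \eqref{eq:M} it converges to a differentiable function, so its derivative converges to $\int_I\EE[Re^{-Rt}]\,d\lambda$ for $t>0$. The density of $\chi$ is $\sqrt{2/\pi}\,y^2e^{-y^2/2}$, and therefore
\[
\EE[Re^{-Rt}]=\kappa\int_0^\infty ye^{-y^2/2}\exp\bigl(-\sqrt{\pi/2}\,\kappa t/y\bigr)\,dy=\kappa\,\PP\bigl(\sqrt{2/\pi}\,\mathcal R\mathcal E>\kappa t\bigr).\qedhere
\]
\end{proof}

\subsection{Proofs for Section~\ref{sec:RE}}

\begin{proof}[Proof of Theorem~\ref{thm:LS}]
For a design with a density, the Lasso path is almost surely unique, continuous and piecewise linear, with linearly independent active columns (Tibshirani, 2013). On each piece, the scaled residual $\vartheta=r/\lambda$ equals $P_{A_S}^\perp Y/\lambda+A_S(A_S^\top A_S)^{-1}s$. Hence
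\[
\|\dot\vartheta\|\le\|\vartheta\|/\lambda\le\|Y\|/\lambda^2 .
\]
Let $\vartheta_j(\lambda)\ne0$ be the same curve for the problem without the column $A_j$. By the KKT conditions, $j$ is selected exactly when $|A_j^\top\vartheta_j|>1$, and $\vartheta_j=\vartheta$ otherwise. So every knot solves $|A_j^\top\vartheta_j(\lambda)|=1$ for some $j$.

Condition on $x_0$, $Y$ and the other columns. The curve $\vartheta_j$ is then fixed, and $A_j$ has a density $\mathsf p_j$ with $\nabla\log\mathsf p_j=-nA_j-x_{0j}\psi(W)$. By the area formula, the conditional mean number of solutions is
\[
\int_I\int_{|y^\top\vartheta_j|=1}\frac{|y^\top\dot\vartheta_j|}{\|\vartheta_j\|}\,\mathsf p_j(y)\,dy\,d\lambda ,
\]
where $dy$ is surface measure. Apply $\varphi(1)+\varphi(-1)\le\int_{-1}^1(|\varphi|+|\varphi'|)$ on segments that cross the slab $|y^\top\vartheta_j|<1$ in the direction $\vartheta_j$. The inner integral is then at most the conditional mean of
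\[
\one\{|A_j^\top\vartheta|<1\}\Bigl\{|A_j^\top\dot\vartheta|\Bigl(1+\frac{|\vartheta^\top\nabla\log\mathsf p_j|}{\|\vartheta\|^2}\Bigr)+\frac{|\vartheta^\top\dot\vartheta|}{\|\vartheta\|^2}\Bigr\}.
\]
Summing over $j$ and using Cauchy--Schwarz,
\[
\EE N_{\mathrm{LS}}(I)\le\int_I\EE\Bigl[\frac{\sqrt p\,\|A\|\|Y\|}{\lambda^2}+\frac{n\|A\|^2+\|A\|\|x_0\|\|\psi(W)\|+p}{\lambda}\Bigr]d\lambda\le Cn.\qedhere
\]
\end{proof}

\subsection{Auxiliary Results}\label{sec:aux}

\begin{lemma}\label{lem:apriori}
For each compact $I\subset(0,\infty)$ there is an event $\cA$, with $\PP(\cA^c)\le e^{-cn}$ for large $n$, on which $\|A\|\le C$, $\|\psi(W)\|_n\le C$, and $c\le\|u\|_n,\|v\|_n\le C$ at every $\lambda\in I$ that is not a knot.
\end{lemma}

\begin{proof}
All statements below hold with exponentially high probability. The first two bounds are standard. The bounds on $u$ follow from $u\in J^n$, $\|u\|^2\ge c(n-k)$ and $\|A\|^2\|u\|^2\ge\lambda^2k$.

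For the lower bound on $v$, note that at least $c_1n$ entries of $x_0$ exceed $c_1$ in absolute value, for some $c_1>0$. If $k\le c_1n/2$, use $v_{S^c}=x_{0,S^c}$. Otherwise use $(Av)_T=-W_T$, together with the fact that at most $c_1n/4$ errors lie in a small fixed neighborhood of zero.

For the upper bound we use the Kashin type inequality $\|Ay\|_1+\|y\|_1\ge c\sqrt n\|y\|$ for all $y$. To prove it, consider the unit vectors with $\|y\|_1\le\eta\sqrt n$. Since $h^\top y\le t\|y\|_1+\|(|h|-t)_+\|$ for all $h$ and $t>0$, their Gaussian width divided by $\sqrt n$ tends to zero with $\eta$. Symmetrization, contraction and Gaussian concentration then give $\|Ay\|_1\ge\frac12\EE\|Ay\|_1=\sqrt{n/(2\pi)}$ on this set, for small $\eta$. For the other unit vectors the inequality is immediate.

Now $\rho(y+t)-\rho(y)\ge c|t|-C(|y|\wedge|t|)$, and the same holds for the penalty. Let $\eta_B$ be the fraction of entries of $W$ and $x_0$ that exceed $B$ in absolute value. Comparing the objective at $x$ and at $x_0$ gives
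\[
0\ge c\|v\|_n-CB-C\sqrt{\eta_B}\,\|v\|_n .
\]
A large fixed $B$ gives the bound.
\end{proof}

\begin{lemma}\label{lem:t3}
Fix $M\in\RR^{k\times(k-m)}$, $\mathbf b\in\RR^{k-m}$ and $\Sigma\succeq0$. Let $Z$ have $m$ i.i.d.\ $N(0,\Sigma/n)$ columns. Assume that $\EE\det[M,Z]^2>0$, and reweight the law of $Z$ by $\det[M,Z]^2$. Then the solution of $M^\top y=\mathbf b$, $Z^\top y=0$ has the law of
\[
y_0+\varrho\,Q\zeta^\circ/\chi .
\]
Here $y_0$ minimizes $y^\top\Sigma y$ subject to $M^\top y=\mathbf b$, and $\varrho^2$ is the minimum. The columns of $Q$ span $\ker M^\top$, with $Q^\top\Sigma Q=I$ and $Q^\top\Sigma y_0=0$. The vector $\zeta^\circ\sim N(0,I_m)$ is independent of $\chi$.
\end{lemma}

\begin{proof}
The assumption says that $M$ has full rank and that $\Sigma$ is positive definite on $\ker M^\top$. Before reweighting, $O=\sqrt nZ^\top Q$ is an $m\times m$ standard normal matrix. Also $\sqrt nZ^\top y_0=-\varrho g$ for an independent standard normal vector $g$. The weight is proportional to $(\det O)^2$, and the solution is $y_0+\varrho QO^{-1}g$.

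After reweighting, $O^{-1}g$ has density proportional to $t\mapsto\EE[|\det O|^3\phi_1(Ot)]$. Rotate $t$ to the first axis. Then $|\det O|$ is the norm of the first column $O_1$ times a variable independent of $O_1$. So the density is proportional to
\[
\EE\bigl[\|O_1\|^3e^{-\|t\|^2\|O_1\|^2/2}\bigr]\propto(1+\|t\|^2)^{-(m+3)/2}.
\]
This is the density of $\zeta^\circ/\chi$.
\end{proof}

\begin{lemma}\label{lem:mom}
On $\{0<k<n\}$,
\[
\text{(i)}\ \ \EE\bigl[\|\dot u\|^2\bigm|x_0,x,r,u,w\bigr]\le\frac{Cn^3}{n-k}(1+\|v\|)^2,\qquad
\text{(ii)}\ \ \EE\bigl[\|\dot u\|^2\bigm|\Theta\bigr]\le\frac{Cn^3}{n-k}\,\frac{\|v\|^2}{\|v_{S^c}\|^2}.
\]
\end{lemma}

\begin{proof}
Since $\dot u$ is supported on $T$, we have $\|\dot u\|^2\le Cn(n-k)^{-1}\|P_u^\perp\dot u\|^2$. For (i) put $\tilde s=s$. For (ii) put $\tilde s=s-v_{S^c}(s^\top v)/\|v_{S^c}\|^2$, so that $\tilde s\perp v$ and $\|\tilde s\|^2\le k\|v\|^2/\|v_{S^c}\|^2$.

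Let $e=\tilde s/\|\tilde s\|$ and condition also on $AP_e^\perp$. Only $P_u^\perp Ae$ remains random. The determinant $D$ is affine in this vector, with constant gradient $D\,P_u^\perp\dot u/\|\tilde s\|$. Let $t$ be the coordinate along the gradient, and condition on the other coordinates. Then $D\propto t-t_0$ for some $t_0$, and
\[
\|P_u^\perp\dot u\|=\|\tilde s\|/|t-t_0| .
\]
By Lemma~\ref{lem:law}, $t$ has density proportional to $(t-t_0)^2\varpi(t)$, where the probability density $\varpi$ collects the remaining factors. Hence $\EE(t-t_0)^{-2}\le1/\mathrm{Var}(\varpi)$.

In case (ii), $\varpi$ is normal with variance $1/n$. In case (i), $\varpi(t)\propto e^{-nt^2/2}f(r-Av)$. Put $t_1=n^{-1/2}(1+\|v\|)^{-1}$. By \eqref{eq:D}, $\varpi(t)\le C\{\varpi(t+y)+\varpi(t-y)\}$ for $0\le y\le t_1$. Thus $\sup\varpi\le C/t_1$ and $\mathrm{Var}(\varpi)\ge ct_1^2$. Both bounds follow.
\end{proof}

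\begin{lemma}\label{lem:spread}
Fix $\lambda$ and $\eta>0$. There is $c>0$ such that, for large $n$, with probability at least $1-\eta$,
\[
\sum_{i\in E}\bigl|y_1+y_2u_i+y_3\dot u_i/\sqrt n\bigr|\ge cn\|y\|
\]
for all $y\in\RR^3$ and all $E\subset T$ with $|E|\ge\eta n$. The same holds with $(S^c,w,\dot w)$ in place of $(T,u,\dot u)$.
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:emp} and~\ref{lem:vel}, the empirical law of $(u_i,\chi\dot u_i/\sqrt n)_{i\in T}$ converges weakly, in probability, to an absolutely continuous law on the plane. The limit gives no mass to any line. Use the portmanteau theorem, compactness of the unit sphere and tightness of $\log\chi$. They give $c'>0$ such that, with probability at least $1-\eta$ and for every unit vector $y$, at most $\eta n/2$ indices of $T$ have a summand below $c'$. The bound follows with $c=c'\eta/2$. The argument for columns is identical.
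\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Asgari, K., Montanari, A. and Saeed, B. (2025). Local minima of the empirical risk in high dimension: general theorems and convex examples. Preprint.

Aza\"is, J.-M. and Wschebor, M. (2009). \emph{Level Sets and Extrema of Random Processes and Fields}. Wiley.

Bach, E. and Huiberts, S. (2025). Optimal smoothed analysis of the simplex method. \emph{Proc.\ FOCS}.

Bayati, M. and Montanari, A. (2012). The LASSO risk for Gaussian matrices. \emph{IEEE Trans.\ Inform.\ Theory} 58.

Bellec, P. C. and Koriyama, T. (2023). Existence of solutions to the nonlinear equations characterizing the precise error of M-estimators. arXiv:2312.13254.

Belloni, A. and Chernozhukov, V. (2011). $\ell_1$-penalized quantile regression in high-dimensional sparse models. \emph{Ann.\ Statist.} 39.

Borgwardt, K. H. (1987). \emph{The Simplex Method: A Probabilistic Analysis}. Springer.

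Borgwardt, K. H. (1999). A sharp upper bound for the expected number of shadow vertices in LP-polyhedra under orthogonal projection on two-dimensional planes. \emph{Math.\ Oper.\ Res.} 24.

Bradic, J. (2015). Robustness in sparse linear models: relative efficiency based on robust approximate message passing. arXiv:1507.08726.

Donoho, D. and Montanari, A. (2016). High dimensional robust M-estimation: asymptotic variance via approximate message passing. \emph{Probab.\ Theory Related Fields} 166.

Efron, B., Hastie, T., Johnstone, I. and Tibshirani, R. (2004). Least angle regression. \emph{Ann.\ Statist.} 32.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. \emph{Proc.\ Natl.\ Acad.\ Sci.} 110.

Gass, S. and Saaty, T. (1955). The computational algorithm for the parametric objective function. \emph{Naval Res.\ Logist.\ Quart.} 2.

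Haimovich, M. (1983). The simplex algorithm is very good! Technical report, Columbia University.

Huber, P. J. (1973). Robust regression: asymptotics, conjectures and Monte Carlo. \emph{Ann.\ Statist.} 1.

Koenker, R. and Bassett, G. (1978). Regression quantiles. \emph{Econometrica} 46.

Last, G. and Penrose, M. (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.

Li, Y. and Singer, Y. (2018). The well-tempered Lasso. \emph{Proc.\ ICML}.

Li, Y. and Zhu, J. (2008). $L_1$-norm quantile regression. \emph{J.\ Comput.\ Graph.\ Statist.} 17.

Maillard, A., Ben Arous, G. and Biroli, G. (2020). Landscape complexity for the empirical risk of generalized linear models. \emph{Proc.\ MSML}.

Mairal, J. and Yu, B. (2012). Complexity analysis of the Lasso regularization path. \emph{Proc.\ ICML}.

Pang, H., Liu, H., Vanderbei, R. J. and Zhao, T. (2017). Parametric simplex method for sparse learning. \emph{Proc.\ NeurIPS}.

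Portnoy, S. (1991). Asymptotic behavior of the number of regression quantile breakpoints. \emph{SIAM J.\ Sci.\ Statist.\ Comput.} 12.

Rosset, S. and Zhu, J. (2007). Piecewise linear regularized solution paths. \emph{Ann.\ Statist.} 35.

Spielman, D. A. and Teng, S.-H. (2004). Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. \emph{J.\ ACM} 51.

Thrampoulidis, C., Abbasi, E. and Hassibi, B. (2018). Precise error analysis of regularized M-estimators in high dimensions. \emph{IEEE Trans.\ Inform.\ Theory} 64.

Tibshirani, R. J. (2013). The lasso problem and uniqueness. \emph{Electron.\ J.\ Statist.} 7.

}
\end{document}
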